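# Admissibility of Normal Sample Means under Linear Restrictions on the Covariance Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** The mean vectors of one or more independent normal populations are to be estimated from at least two observations on each. The covariance matrices are known only to satisfy finitely many homogeneous linear equations or inequalities. Under both the invariant loss and any fixed positive definite quadratic loss, the sample means are shown to be admissible if and only if the residuals almost surely lie in the column space of a positive semidefinite matrix of rank at most two that satisfies the restrictions. In particular, suppose that for a single population some covariances are known to vanish and nothing else is known. The mean of two observations is then inadmissible exactly when the graph of known zeros contains an odd cycle. In dimension at least three, the mean of three observations is inadmissible exactly when at least two zeros are known. With general inequality restrictions and two observations, deciding admissibility is NP-hard.

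*AMS subject classifications:* primary 62C15; secondary 62H12, 62J07.
*Key words and phrases:* admissibility, Stein effect, patterned covariance matrix, singular Wishart distribution, odd cycle.

## 1. INTRODUCTION

Let $X_i\sim N_{p_i}(\mu_i,\Sigma_i)$ and $S_i\sim W_{p_i}(n_i,\Sigma_i)$, $i=1,\dots,k$, be mutually independent, where $k\ge1$. Up to scaling, these are the sample means and residual matrices of samples of sizes $n_i+1$. We require only $n_i\ge1$, so $S_i$ may be singular. Stack the $X_i$ and the $\mu_i$ into vectors $X$ and $\mu$ of length $p=\sum p_i$, and put $\Sigma=\operatorname{diag}(\Sigma_i)$ and $S=\operatorname{diag}(S_i)$. An estimator $\hat\mu$ is judged by

$$L_1=(\hat\mu-\mu)'\Sigma^{-1}(\hat\mu-\mu)\tag{1.1}$$

or by

$$L_2=(\hat\mu-\mu)'Q(\hat\mu-\mu)/\operatorname{tr}(Q\Sigma),\tag{1.2}$$

with $Q$ a known positive definite matrix.

By a *pattern* we mean a set $\mathcal P$ consisting of all positive semidefinite matrices $M$ that have the block diagonal form of $\Sigma$ and satisfy

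$$\operatorname{tr}(A_lM)\ge0,\qquad l=1,\dots,m,\tag{1.3}$$

for given symmetric matrices $A_l$. An equation counts as two inequalities. We assume that $\mathcal P$ contains a positive definite matrix $\Sigma_0$. The mean $\mu$ is unrestricted, and $\Sigma$ ranges over the set $\mathcal P_+$ of positive definite members of $\mathcal P$. Patterns include the linear covariance structures of Anderson [2], known zeros or signs of covariances, stationarity, and equal or ordered variances.

For known $\Sigma$, the estimator $X$ is admissible exactly when $p\le2$ (Stein [14], James and Stein [11]). For unknown $\Sigma$, $k=1$ and nonsingular $S$, improvements were found by James and Stein [11] under (1.1), and by Berger *et al.* [4] and Gleser [10] under (1.2). Berger and Bock [3] treated diagonal $\Sigma$ with sufficiently large $n_i$. Krishnamoorthy and Sarkar [12] treated blocks of arbitrary sizes with $n_i>p_i$, and observed that their problem is one of a patterned covariance matrix. Chételat and Wells [9] allowed a singular $S$ and obtained improvements under (1.1) when $k=1$ and $\min(n_1,p)\ge3$. In the other direction, Anderson and Pal [1] showed that an estimator can be admissible because its risk may be undetectably small.

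These results leave a question that does not seem to have been raised: *what must be known about $\Sigma$ for the Stein effect to occur at given sample sizes?* An analogous threshold for the existence of the maximum likelihood estimator has been studied extensively; see [5]. We answer the question for every pattern. Writing $\operatorname{col}$ for column space, Theorem 2.2 states that $X$ is admissible, under either loss, if and only if

$$\text{with probability one, }\operatorname{col}(S)\subset\operatorname{col}(M)\text{ for some }M\in\mathcal P\text{ of rank at most two.}\tag{1.4}$$

Here $M$ may depend on $S$.

When $S$ has rank three or more, (1.4) fails whatever the pattern. For smaller ranks the answer depends on how the restrictions are arranged. Take two observations from one population. The five zeros $\sigma_{12}=\sigma_{23}=\sigma_{34}=\sigma_{45}=\sigma_{51}=0$ produce a Stein effect, although no three variables are known to be independent. The ten thousand zeros that make two groups of a hundred variables independent do not.

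The improved estimators are built from a single scalar function $f$. Represent $S_i=Z_iZ_i'$, where $Z_i$ has $n_i$ independent $N(0,\Sigma_i)$ columns. Put $Z=\operatorname{diag}(Z_i)$, and let $z\in\mathbb R^p$ be formed by stacking the first columns of the $Z_i$. For the two losses we use, respectively,

$$\hat\mu^{(1)}=X+\varepsilon E[zf(X,Z)\mid X,S],\qquad \hat\mu^{(2)}=X+\varepsilon Q^{-1}E[\nabla_zf(X,Z)\mid X,S].\tag{1.5}$$

By sufficiency, these conditional expectations are free of the parameters. The device of defining an estimator through an auxiliary function, so that two integrations by parts remove $\Sigma$, is due to Gleser [10]. The main task here is to construct an $f$ that works for all $\Sigma$ in the model, even when there is only one residual vector.

Section 2 first gives this construction under a condition that applies to arbitrary sets of covariance matrices (Theorem 2.1). It then shows that, for patterns, this condition is also necessary for inadmissibility. Three corollaries treat sign restrictions, equality restrictions with three observations, and computational hardness.

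The results concern the existence of an improvement. The gain supplied by our construction is very small, and (1.5) is not proposed for practical use. We do not classify nonlinear or inhomogeneous restrictions.

## 2. MAIN RESULTS

Let $\mathcal Z$ be the linear space of block diagonal matrices shaped like $Z$. For any element of $\mathcal Z$, define $z$ as above and put $\omega=z/\|z\|$. Norms are Euclidean, and $\lambda_j(\cdot)$ is the $j$th largest eigenvalue. The density $\pi_\Sigma$ of $Z$ on $\mathcal Z$ is proportional to $\exp\{-T(Z)/2\}$, where $T(Z)=\operatorname{tr}(Z'\Sigma^{-1}Z)$.

In the first two lemmas, $p\ge3$ and $\mathcal C$ is any set of positive definite block diagonal matrices with the following property: for some nonempty open $U\subset\mathcal Z$ and some $c>0$,

$$\lambda_3(\Sigma)\operatorname{tr}(Z'\Sigma^{-1}Z)\ge c\qquad\text{for all }Z\in U,\ \Sigma\in\mathcal C.\tag{2.1}$$

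Take a point of $U$ with $z\ne0$, normalize it to a unit vector $Z_0$, and define the cones

$$\Gamma(s)=\{Z\ne0:\ \|Z/\|Z\|-Z_0\|<s\}.$$

By homogeneity there are $r\in(0,1)$ and $c_1>0$ such that

$$\|z\|\ge c_1\|Z\|,\qquad T(Z)\ge c_1^2\|Z\|^2/\lambda_3(\Sigma)\qquad(Z\in\Gamma(r),\ \Sigma\in\mathcal C).\tag{2.2}$$

Put $\rho(Z)=\|Z\|^4/(1+\|Z\|^4)$. The letter $C$ denotes finite constants that do not depend on $\Sigma$.

**LEMMA 2.1.** *There is a constant $C$ such that, for all $\Sigma\in\mathcal C$, unit vectors $e\in\mathbb R^p$, $\eta>0$ and $0<s<s+\delta\le r$,*

$$E[\rho(Z);\ Z\in\Gamma(s),\ \|\omega-e\|\le\eta]\le C(\eta/\delta)^2\,E[\rho(Z);\ Z\in\Gamma(s+\delta)].\tag{2.3}$$

*Proof.* Let $V$ be spanned by the first three eigenvectors of $\Sigma$. Split the event on the left into shells $t\le\|Z\|<2t$, with $t$ an integer power of $2$. Fix a shell and a vector $v\in V$ with $\|v\|\le\delta t/2$. Let $Y$ be obtained from $Z$ by replacing $z$ with $y=z+v$. For $Z$ in this part of the event,

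$$Y\in\Gamma(s+\delta),\qquad \|Z\|/2\le\|Y\|\le3t,\qquad\operatorname{dist}(v,\ y+\mathbb Re)\le2\eta t.$$

Since $v'\Sigma^{-1}v\le\|Z\|^2/\lambda_3(\Sigma)$, (2.2) and the triangle inequality give $T(Y)\le K^2T(Z)$, where $K=1+1/c_1$. Hence $\pi_\Sigma(Z)\le\pi_\Sigma(Y/K)$. Also $\rho(Z)\le(2K)^4\rho(Y/K)$. The shell therefore contributes at most

$$(2K)^4\int_{Y\in\Gamma(s+\delta),\ t/2\le\|Y\|\le3t}1\{\operatorname{dist}(v,y+\mathbb Re)\le2\eta t\}\,(\rho\pi_\Sigma)(Y/K)\,dY.$$

Average this bound over $v$ in the three-dimensional ball of radius $\delta t/2$ in $V$. Projecting the line $y+\mathbb Re$ on $V$ shows that the indicator confines $v$ to a cylinder of radius $2\eta t$. Such a cylinder occupies a fraction at most $24(\eta/\delta)^2$ of the ball. Finally, each $Y$ occurs for at most three values of $t$. Summing over $t$ and changing variables from $Y$ to $Y/K$ proves (2.3). ∎

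**LEMMA 2.2.** *There is a continuously differentiable function $f(x,Z)$, not depending on $\Sigma$, for which $f$, $\|Z\|f$, $\nabla_zf$ and $\|Z\|\nabla_xf$ are bounded and the following holds. For each $\Sigma\in\mathcal C$ there is a bounded function $\Psi>0$ such that, for every $x\in\mathbb R^p$,*

$$E[z'\nabla_xf(x,Z)]\le-\tfrac12\Psi(x),\tag{2.4}$$

$$E\big[f(x,Z)^2+(1+\|Z\|^2)\|\nabla_zf(x,Z)\|^2\big]\le C\Psi(x).\tag{2.5}$$

*Proof.* We construct $f$ as a series. Each term yields a gain on a ball and a loss along a thin tube. Averaging over the direction of the tube dilutes the loss enough for the next term to cover it.

Put $s_l=r(1-2^{-l})$. For $j\ge1$ choose a smooth function $\chi_j:\mathcal Z\setminus\{0\}\to[0,1]$ that is homogeneous of degree zero, equals $1$ on $\Gamma(s_{2j})$, vanishes off $\Gamma(s_{2j+1})$, and satisfies $\|\nabla\chi_j\|\le C4^j/\|Z\|$. Choose also a smooth $\phi:\mathbb R^p\to[0,1]$ equal to $1$ for $\|x\|\le1$ and to $0$ for $\|x\|\ge2$. For a number $\beta\ge16$ to be fixed below, set

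$$R_j=\beta^{j^2},\qquad b_j=R_j^{-5/2},\qquad\ell_j=R_{j+1}/4,\qquad\phi_j(x)=\phi(x/R_j),$$

$$F_j(x,\omega)=\int_0^{2\ell_j}\phi_j(x-t\omega)\min\{1,\,2-t/\ell_j\}\,dt.$$

Define

$$f(x,Z)=-\frac{\rho(Z)}{\|z\|}\sum_{j\ge1}b_j\chi_j(Z)F_j(x,\omega),\qquad\Psi(x)=\sum_{j\ge1}b_j\phi_j(x)E[\rho\chi_j],\tag{2.6}$$

with $f=0$ off $\Gamma(r)$. Clearly $\Psi$ is bounded and strictly positive.

The integrand of $F_j$ vanishes outside a $t$-interval of length $4R_j$. It vanishes identically when $\|x\|\ge2\ell_j+2R_j$, a number smaller than $R_{j+1}$. Thus

$$F_j+\|\nabla_\omega F_j\|\le CR_{j+1}\phi_{j+1}(x),\qquad\|\nabla_xF_j\|\le C.$$

Using (2.2), the bound $\|\nabla\rho\|\le4\rho/\|Z\|$, and the fact that $\chi_{j+1}=1$ on the support of $\chi_j$, we obtain term by term

$$|f|+\|Z\|\,\|\nabla_Zf\|\le\frac{C\rho H}{\|Z\|},\qquad H=\sum_{j\ge1}4^jb_jR_{j+1}\chi_{j+1}\phi_{j+1}.\tag{2.7}$$

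By the Cauchy–Schwarz inequality,

$$H^2\le\Big(\sum_{j\ge1}16^j\beta^{\,9(j+1)^2/2-5j^2}\Big)\sum_{j\ge1}b_{j+1}\chi_{j+1}\phi_{j+1}.\tag{2.8}$$

The first series is finite for every $\beta\ge16$. These bounds show that the series for $f$ and its first derivatives converge uniformly, and they give the stated boundedness. At $Z=0$ we have $f=O(\|Z\|^3)$ and $\nabla f=O(\|Z\|^2)$, so $f$ is continuously differentiable there too. Since $\rho\le\min(\|Z\|^2,\|Z\|^4)$, (2.7) bounds the left side of (2.5) by $CE[\rho H^2]$. Then (2.8) gives (2.5), with a constant depending on $\beta$.

It remains to choose $\beta$ so that (2.4) holds. Integration by parts in $t$ gives

$$\omega'\nabla_xF_j=\phi_j(x)-\kappa_j(x,\omega),\qquad\kappa_j=\frac1{\ell_j}\int_{\ell_j}^{2\ell_j}\phi_j(x-t\omega)\,dt.$$

Consequently

$$E[z'\nabla_xf]=-\Psi(x)+\sum_{j\ge1}b_jE[\rho\chi_j\kappa_j].\tag{2.9}$$

Let $\eta_j=4R_j/\ell_j=16\beta^{-2j-1}$. Then $0\le\kappa_j\le\eta_j$. If $\kappa_j\ne0$, then $\|x/t-\omega\|\le\eta_j/2$ for some $t\in[\ell_j,2\ell_j]$, whence $0<\|x\|<R_{j+1}$ and $\|\omega-x/\|x\|\|\le\eta_j$. Apply Lemma 2.1 with $s=s_{2j+1}$ and $s+\delta=s_{2j+2}$. Since $b_j/b_{j+1}=\beta^{5(2j+1)/2}$, this yields

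$$b_jE[\rho\chi_j\kappa_j]\le C16^j\eta_j^3b_j\,\phi_{j+1}(x)E[\rho\chi_{j+1}]\le C_0\beta^{-1/2}(16/\beta)^j\,b_{j+1}\phi_{j+1}(x)E[\rho\chi_{j+1}],$$

where $C_0$ depends on none of $j$, $x$, $\beta$ and $\Sigma$. Take $\beta\ge\max(16,4C_0^2)$. The sum in (2.9) is then at most $\Psi(x)/2$. ∎

**THEOREM 2.1.** *Let $p\ge3$ and all $n_i\ge1$, and let $\mathcal C$ satisfy (2.1). Take $f$ as in (2.6). For all sufficiently small $\varepsilon>0$, the estimators $\hat\mu^{(1)}$ and $\hat\mu^{(2)}$ in (1.5) have strictly smaller risk than $X$, under (1.1) and (1.2) respectively, at every $(\mu,\Sigma)\in\mathbb R^p\times\mathcal C$.*

*Proof.* By Jensen's inequality it suffices to consider the estimators before conditioning on $(X,S)$. The vector $z$ is $N(0,\Sigma)$, independently of $X$ and of the other entries of $Z$. Stein's identity [15], applied first in $z$ and then in $X$, gives

$$E[(X-\mu)'\nabla_zf]=E[(X-\mu)'\Sigma^{-1}zf]=E[z'\nabla_xf].$$

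It also gives $E[f^2z'\Sigma^{-1}z]=E[pf^2+2fz'\nabla_zf]$. The bounds in Lemma 2.2 justify these steps.

The risk of $X+\varepsilon zf$ under (1.1), minus that of $X$, is therefore

$$2\varepsilon E[z'\nabla_xf]+\varepsilon^2E[pf^2+2fz'\nabla_zf].$$

For $X+\varepsilon Q^{-1}\nabla_zf$ under (1.2), the risk difference multiplied by $\operatorname{tr}(Q\Sigma)$ is

$$2\varepsilon E[z'\nabla_xf]+\varepsilon^2E[(\nabla_zf)'Q^{-1}\nabla_zf].$$

Condition on $X$ and use (2.4) and (2.5). Both expressions are at most $(-\varepsilon+C\varepsilon^2)E\Psi(X)$, which is negative for $0<\varepsilon<1/C$. ∎

*Remark 2.1.* No convexity or algebraic structure of $\mathcal C$ was used. For example, (2.1) holds whenever $\lambda_1(\Sigma)/\lambda_3(\Sigma)$ is bounded on $\mathcal C$, however large the bound.

We now turn to patterns. Define

$$D=\{Z\in\mathcal Z:\ \operatorname{col}(Z)\subset\operatorname{col}(M)\text{ for some }M\in\mathcal P\text{ with }\operatorname{rank}M\le2\}.$$

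Condition (1.4) says that the complement of $D$ is Lebesgue null.

We use the following standard facts about semialgebraic sets [7, Chapters 2 and 9].

- Sets and functions defined from polynomial inequalities by finitely many logical operations and real quantifiers are semialgebraic.
- A semialgebraic set is a finite union of smooth manifolds. In particular, it is null if its interior is empty.
- A semialgebraic function is continuous on an open set with null complement.
- A semialgebraic set of dimension $d$ is a $d$-dimensional smooth manifold near each of its points outside a semialgebraic subset of smaller dimension.
- The dimension of the image of a polynomial map is the maximal rank of its derivative.

**LEMMA 2.3.** *If (1.4) fails, then $p\ge3$ and $\mathcal C=\mathcal P_+$ satisfies (2.1).*

*Proof.* If $p\le2$, then (1.4) holds with $M=\Sigma_0$. So let $p\ge3$, and suppose that (2.1) fails for every $U$ and $c$. The semialgebraic function

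$$h(Z)=\inf_{\Sigma\in\mathcal P_+}\lambda_3(\Sigma)\operatorname{tr}(Z'\Sigma^{-1}Z)$$

then vanishes almost everywhere. We show that $D$ is dense. Since $D$ is semialgebraic, this implies (1.4).

Deleting from each $Z_i$ any columns beyond the first $p_i$ does not increase $h$, and for almost every $Z$ it does not change $\operatorname{col}(Z)$. We may thus assume $n_i\le p_i$, so that almost every $Z$ has rank $n=\sum n_i$.

The span of the first three eigenvectors of $ZZ'$ contains a unit vector $v$ orthogonal to the first two eigenvectors of $\Sigma$. Hence

$$T(Z)\ge\lambda_3(ZZ')\,v'\Sigma^{-1}v\ge\lambda_3(ZZ')/\lambda_3(\Sigma).$$

So $h(Z)\ge\lambda_3(ZZ')$, and therefore $n\le2$.

Fix $Z$ of rank $n$ with $h(Z)=0$. Since $\mathcal P$ is a cone, there is a sequence $\Sigma^{(t)}\in\mathcal P_+$ with

$$\operatorname{tr}\{Z'(\Sigma^{(t)})^{-1}Z\}=1,\qquad\lambda_3(\Sigma^{(t)})\to0.$$

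Choose eigenvectors of $\Sigma^{(t)}$ that respect the blocks, and let $P_t$ be the orthogonal projection on the first two. Put $M_t=P_t\Sigma^{(t)}$ and $Y_t=P_tZ\in\mathcal Z$. Then $\|Z-Y_t\|^2\le\lambda_3(\Sigma^{(t)})$ and $\Sigma^{(t)}-M_t\to0$. It follows that

$$Y_t\to Z,\qquad\operatorname{tr}\{Y_t'(\Sigma^{(t)})^{-1}Y_t\}\le1,\qquad\liminf_t\operatorname{tr}(A_lM_t)\ge0\ \text{ for every }l.\tag{2.10}$$

The $M_t$ may be unbounded, so we cannot simply pass to a limit. Instead we adjust them to satisfy (1.3) exactly.

*Case $n=2$.* For large $t$ we have $M_t=Y_tG_tY_t'$, where $G_t=\{Y_t'(\Sigma^{(t)})^{-1}Y_t\}^{-1}$. By (2.10), $G_t-I$ is positive semidefinite. The matrix $G_t$ belongs to the space $\mathcal G$ of symmetric $2\times2$ matrices that are block diagonal with block sizes $n_i$.

For $J\subset\{1,\dots,m\}$, consider the linear map

$$\Lambda^J_Y(G)=(\operatorname{tr}A_lYGY')_{l\in J},\qquad G\in\mathcal G.$$

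Excluding a null set of $Z$, we may assume that for every $J$ its rank, as a function of $Y\in\mathcal Z$, is maximal at $Y=Z$. The rank is then constant near $Z$, so the Moore–Penrose inverse $(\Lambda_Y^J)^+$ is bounded near $Z$.

Pass to a subsequence along which each $\operatorname{tr}(A_lM_t)$ has a limit in $[0,\infty]$, and let $J$ index the zero limits. Set

$$\tilde G_t=G_t-(\Lambda^J_{Y_t})^+\Lambda^J_{Y_t}(G_t).$$

Then $\tilde G_t-G_t\to0$, so $\tilde G_t$ is eventually positive definite. The matrix $Y_t\tilde G_tY_t'$ satisfies the restrictions in $J$ with equality. It satisfies the others for large $t$, because its difference from $M_t$ tends to zero. Thus $Y_t\in D$ for large $t$, and $Z$ is in the closure of $D$.

*Case $n=1$.* Here $k=1$ and $Z=z$. Let $\alpha_t=Y_t'(\Sigma^{(t)})^{-1}Y_t$, which lies in $(0,1]$ for large $t$. The matrix $\alpha_tM_t-Y_tY_t'$ is positive semidefinite of rank one; write it as $w_tw_t'$. With $q_l(w)=w'A_lw$, (2.10) gives

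$$\liminf_t\{q_l(z)+q_l(w_t)\}\ge0\qquad\text{for every }l.$$

Again pass to a subsequence with limits in $[0,\infty]$, and let $J$ index the zero limits. With $q_J=(q_l)_{l\in J}$, we have $-q_J(w_t)\to q_J(z)$.

Let $d$ be the maximal rank of the derivative of $q_J$. The set $\mathcal K=q_J(\mathbb R^p)\cup\{-q_J(\mathbb R^p)\}$ is semialgebraic of dimension $d$. The image under $q_J$ of any nonempty open set contains a $d$-dimensional manifold. Hence the inverse image of a semialgebraic set of dimension less than $d$ has empty interior, and so is null.

Excluding one null set of $z$ for each of the finitely many $J$, we may therefore assume that the derivative of $q_J$ has rank $d$ at $z$, and that $\mathcal K$ is a $d$-dimensional manifold near $q_J(z)$. Then $q_J$ is a submersion into $\mathcal K$ at $z$. Since $-q_J(w_t)\in\mathcal K$, there are $z_t\to z$ with $q_J(z_t)=-q_J(w_t)$. (If $J$ is empty, take $z_t=z$.) For large $t$ we get $z_tz_t'+w_tw_t'\in\mathcal P$, so $z_t\in D$.

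In both cases almost every $Z$ lies in the closure of $D$, so $D$ is dense. ∎

**THEOREM 2.2.** *Let all $n_i\ge1$, let $\mathcal P$ be a pattern, and let the parameter space be $\mathbb R^p\times\mathcal P_+$. Under either of the losses (1.1) and (1.2), $X$ is admissible if and only if (1.4) holds. If (1.4) fails, some estimator has strictly smaller risk than $X$ at every parameter point.*

*Proof.* The last assertion follows from Lemma 2.3 and Theorem 2.1. Assume (1.4), and let $X+\gamma(X,S)$ have risk nowhere larger than that of $X$. We show that $\gamma=0$ almost surely. The first step is Blyth's method [6], in the form used by Brown and Hwang [8].

Let $W=\Sigma^{-1}$ or $W=Q$, according to the loss. The risk inequality gives

$$E\gamma'W\gamma\le-2E(X-\mu)'W\gamma,\qquad E\gamma'W\gamma\le4\operatorname{tr}(W\Sigma).$$

Let $u(\mu)$ be smooth with compact support. Multiply the first inequality by $u^2$ and integrate by parts in $\mu$. This gives

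$$\int u^2E[\gamma'W\gamma]\,d\mu\le4\int u\,(\nabla u)'\Sigma W\,E[\gamma]\,d\mu.$$

The left side is finite, so the Cauchy–Schwarz inequality yields

$$\int u^2E[\gamma'W\gamma]\,d\mu\le16\int(\nabla u)'\Sigma W\Sigma\,\nabla u\,d\mu.\tag{2.11}$$

Fix $R>0$, and let $\xi,\xi_1$ be independent standard normal elements of $\mathcal Z$. Define

$$g(Z)=\min\Big\{1,\int_{\|x\|\le R}\|\gamma(x,ZZ')\|^2dx\Big\},\qquad g^*(Z)=\liminf_{t\to\infty}Eg(Z+t^{-1}\Sigma_0^{1/2}\xi_1),$$

with $t$ running through the positive integers. The function $g^*$ is Borel, and $g^*=g$ almost everywhere by the Lebesgue differentiation theorem.

Let $M\in\mathcal P$ have rank at most two. Apply (2.11) with $\Sigma=M+t^{-2}\Sigma_0\in\mathcal P_+$, under which $Z$ is distributed as $M^{1/2}\xi+t^{-1}\Sigma_0^{1/2}\xi_1$. Take $u=1$ on the ball of radius $R+1$.

These covariance matrices are bounded in $t$. Hence $\lambda_p(W)$ and $P(\|X-\mu\|\le1)$ are bounded away from zero, and $\Sigma W\Sigma\le C\Sigma$ as quadratic forms. By Fubini's theorem, the left side of (2.11) is at least a fixed positive multiple of $Eg(Z)$. Fatou's lemma now gives

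$$Eg^*(M^{1/2}\xi)\le C\int(\nabla u)'M\nabla u\,d\mu,\tag{2.12}$$

where $C$ may depend on $M$ but not on $u$.

Take $u$ to be the product of a function on $\operatorname{col}(M)$ and a fixed cutoff on its orthogonal complement. In dimension at most two, a compactly supported function equal to $1$ on a given ball can have arbitrarily small Dirichlet integral. The right side of (2.12) can therefore be made arbitrarily small, and

$$g^*(B\xi)=0\ \text{ almost surely, for every }B\in\mathcal B=\{M^{1/2}:M\in\mathcal P,\ \operatorname{rank}M\le2\}.\tag{2.13}$$

It remains to pass from these singular distributions to Lebesgue measure. The set $\mathcal B$ is semialgebraic, hence a finite union of smooth manifolds $\mathcal B_l$. The smooth maps $\Phi(B,\xi)=B\xi$, from $\mathcal B_l\times\mathcal Z$ to $\mathcal Z$, have images whose union is $D$. Let $N=\{g^*>0\}$. By (2.13) and Fubini's theorem, $\Phi^{-1}(N)$ is null in each $\mathcal B_l\times\mathcal Z$.

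The regular points of $\Phi$ are covered by countably many coordinate boxes in which $\Phi$ is a projection. By Fubini's theorem again, $N$ meets the image of each box in a null set. The critical values form a null set by Sard's theorem. Thus $N\cap D$ is null, and by (1.4) so is $N$. Hence $g=0$ almost everywhere. Since $R$ was arbitrary, $\gamma=0$ almost surely. ∎

*Remark 2.2.* Condition (1.4) fails whenever $\sum\min(n_i,p_i)\ge3$. In particular, three populations with two observations each always exhibit the Stein effect. With no restrictions beyond the blocks, the choice $M=S$ shows that this inequality is also necessary for inadmissibility. It thus replaces the assumptions $p\ge3$ and $n_i>p_i$ of [12], as far as the existence of an improvement is concerned.

In what follows, $k=1$, $p\ge3$, $n=n_1$, $\Sigma=(\sigma_{ab})$, and either loss may be used. Since $\mathcal P$ is a cone, membership in $D$ takes the following forms:

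$$n=1,\ z\ne0:\qquad z\in D\iff zz'+ww'\in\mathcal P\text{ for some }w\in\mathbb R^p;\tag{2.14}$$

$$n=2,\ \operatorname{rank}Z=2:\qquad Z\in D\iff ZGZ'\in\mathcal P\text{ for some positive definite }G.\tag{2.15}$$

A *sign pattern* attaches one of the labels $\sigma_{ab}\ge0$, $\sigma_{ab}\le0$ or $\sigma_{ab}=0$ to some pairs $a\ne b$, and imposes nothing else. Call a cycle of labelled pairs *frustrated* if it has a zero label or an odd number of labels "$\le0$". Equivalently, its labels force the product of its covariances to be nonpositive.

**COROLLARY 2.1.** *Let $\mathcal P$ be a sign pattern.*

(a) *With two observations ($n=1$), $X$ is inadmissible if and only if there is a frustrated cycle of odd length. In particular, if all labels are zeros, $X$ is admissible if and only if the graph of zeros is bipartite.*

(b) *With three observations ($n=2$), $X$ is inadmissible if and only if at least two pairs are labelled.*

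*Proof.* (a) Let $z$ have no zero coordinate. Call a labelled pair *violated* if $z_az_b$ does not satisfy its label.

If the violated pairs form a bipartite graph, put $w_a=z_a$ on one side and $w_a=-z_a$ on the other. Then $z_az_b+w_aw_b$ is $0$ on violated pairs and is $0$ or $2z_az_b$ on all others. So $z\in D$.

Conversely, any $w$ in (2.14) has $z_az_bw_aw_b<0$ on every violated pair. Multiplying around an odd cycle of violated pairs would give $\prod z_a^2w_a^2<0$, which is impossible.

Thus (1.4) fails exactly when, in some open orthant, all the pairs of some odd cycle are violated. A zero label is always violated. The label "$\ge0$" is violated when $z_az_b<0$, and the label "$\le0$" when $z_az_b>0$. These sign requirements can be met around a cycle exactly when it has a zero label or an even number of labels "$\ge0$". For an odd cycle, this means that it is frustrated.

(b) Let $v_a'$ be the rows of $Z$. If only the pair $(a,b)$ is labelled, then for almost every $Z$ there is a positive definite $G$ with $v_a'Gv_b=0$. So (1.4) holds, as it does when no pair is labelled.

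Suppose two pairs are labelled. After renumbering the variables and changing their signs, the labels imply $\sigma_{12}\ge0$ and $\sigma_{ab}\le0$, where $(a,b)$ is $(1,3)$ or $(3,4)$. Consider the nonempty open set on which $v_1,v_2$ are independent and $v_3$ (and, in the second case, $v_4$) is a strictly positive combination of them. On this set, if $G$ is positive definite and $v_1'Gv_2\ge0$, then $v_a'Gv_b>0$. By (2.15), (1.4) fails. ∎

**COROLLARY 2.2.** *Let $n=2$, and let $\mathcal P$ be defined by equations $\operatorname{tr}(A_lM)=0$. Then $X$ is admissible if and only if $\operatorname{rank}[A_1,\dots,A_m]\le2$, that is, if and only if the equations concern only the covariance matrix of two linear combinations of the variables.*

*Proof.* If the rank is at most two, then $A_l=BA_l^\circ B'$ for a fixed $p\times2$ matrix $B$ of rank two and symmetric matrices $A_l^\circ$. For almost every $Z$ the matrix $B'Z$ is invertible. The solution $G$ of $B'ZGZ'B=B'\Sigma_0B$ then satisfies (2.15).

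Conversely, assume (1.4), and let $A\ne0$ be in the span of the $A_l$. If $A$ had two eigenvalues of the same strict sign, $Z'AZ$ would be definite on an open set, contradicting (2.15). Since $\operatorname{tr}(A\Sigma_0)=0$, it follows that $A$ is indefinite of rank two.

Suppose that two such matrices $A,\tilde A$ have different column spaces. These spaces span exactly three dimensions, since otherwise $A+\tilde A$ would have rank four. On that span, the kernels of $A$ and $\tilde A$ are generated by independent vectors $v$ and $\tilde v$, and $\det(A+t\tilde A)$ vanishes identically. The coefficients of $t$ and $t^2$ give $v'\tilde Av=0$ and $\tilde v'A\tilde v=0$.

Both quadratic forms therefore vanish on the plane spanned by $v$ and $\tilde v$, so they have a common linear factor. That is, $A=ab'+ba'$ and $\tilde A=ac'+ca'$ for independent vectors $a,b,c$. Now (2.15) requires $GZ'a$ to be orthogonal to both $Z'b$ and $Z'c$, which is impossible for almost every $Z$. Hence all nonzero $A_l$ have the same two-dimensional column space. ∎

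For two observations and general patterns, no efficient test can be expected.

**COROLLARY 2.3.** *Let $n=1$. Given rational matrices $A_1,\dots,A_m$ for which $I$ satisfies (1.3), it is NP-hard to decide whether $X$ is admissible.*

*Proof.* Given a family of three-element subsets of $\{1,\dots,p\}$, it is NP-complete to decide whether some $x\in\{-1,1\}^p$ is nonconstant on each subset (Lovász [13]). Call such an $x$ a splitting. For a small rational constant $\tau>0$, impose the following restrictions:

(i) $\sigma_{aa}\le(1+\tau)\sigma_{bb}$ for all $a,b$;

(ii) $\operatorname{Var}(X_a\pm X_b\pm X_c)\ge(1-\tau)\sigma_{aa}$ for all distinct coordinates $a,b,c$ and all signs;

(iii) $\sigma_{ab}+\sigma_{bc}+\sigma_{ac}\le0$ for each subset $\{a,b,c\}$ in the family.

These are polynomially many linear inequalities, and $I$ satisfies them. If $x$ is a splitting, then $xx'$ satisfies all of them strictly. For every $z$, the matrix $zz'+txx'$ then lies in $\mathcal P$ for large $t$, so $X$ is admissible.

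Conversely, if $X$ is admissible, then $\mathcal P$ contains the Gram matrix of planar vectors $u_1,\dots,u_p$ with $\max\|u_a\|=1$. Choose $a\ne b$ maximizing $|\det(u_a,u_b)|$. Put $y_1=u_a$ and $y_2=\pm u_b$, with the sign chosen so that $y_1'y_2\ge0$. Set $x_c=1$ if $(y_1+y_2)'u_c\ge0$, and $x_c=-1$ otherwise. We claim that $x$ is a splitting whenever $\tau$ is below an absolute constant.

If not, take counterexamples with $\tau\to0$. Pass to a subsequence along which $y_1$, $y_2$ and the three vectors of an unsplit subset converge. By (i), the limits are unit vectors.

Three planar unit vectors on distinct lines have a signed sum of length less than one. Indeed, signs can be chosen so that they form an acute triangle inscribed in the unit circle, and their sum is its orthocenter. Hence, by (ii) if the limits $y_1,y_2$ are independent, and by maximality of the determinant if they are parallel, all five limits belong to $\{\pm y_1,\pm y_2\}$.

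In the limit, $(y_1+y_2)'y_i\ge1$ for $i=1,2$. So the three vectors of the unsplit subset all lie in $\{y_1,y_2\}$ or all lie in $\{-y_1,-y_2\}$. Their pairwise inner products then sum to at least $1$, contradicting (iii). ∎

*Remark 2.3.* The criterion is easily applied to other familiar patterns with $p\ge3$.

Suppose the variances are known to be equal and the correlations are arbitrary. For two observations, (2.14) holds with $w_a^2=\max_bz_b^2-z_a^2$, so $X$ is admissible. For three observations, $X$ is inadmissible by Corollary 2.2.

If instead $\Sigma$ is known to be Toeplitz, two observations suffice for inadmissibility. A nonzero positive semidefinite Toeplitz matrix of rank at most two has a singular leading $3\times3$ block. The kernel of this block is invariant under reversal of coordinates. It therefore contains either $(1,0,-1)'$ or a vector $(1,\theta,1)'$, and in the latter case the second row gives $|\theta|\le2$. Every $z\in D$ thus satisfies $z_1=z_3$ or $|z_1+z_3|\le2|z_2|$, and (1.4) fails.
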